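\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\He}{He}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ot}{\widetilde O}
\newcommand{\pk}{\kappa^{O(1)}}

\title{A Randomized Fixed Point Method with Arithmetic Cost $\Ot(qn^2+n^3)$ for M/G/1-Type Matrix Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an M/G/1-type Markov chain with $n$ phases and upward jumps of at most $q$ levels, the standard methods for the associated matrix equation spend at least order $q$ matrix products in every step. We give a randomized fixed point method whose \emph{total} cost, in exact arithmetic, is $qn^2+n^3$ times a power of $\log(n/\varepsilon)$. With probability at least $1-\varepsilon$ its output has residual at most $\varepsilon$, and lies within $\varepsilon$ of the minimal nonnegative solution of an equation whose coefficients have a relative perturbation of at most $\varepsilon$. Nothing is assumed about drift, mixing or structure of the blocks. A small forward error costs a further factor, polylogarithmic in a bound on the first passage time. For $q\ge n$ the cost is nearly linear in the size of the input. The method couples an iteration that contracts at a universal rate with two relaxed splittings, which act separately on each eigenvalue of the current approximation.
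\end{abstract}

\section{Introduction}

Away from its boundary, an M/G/1-type Markov chain changes its level by $i\ge-1$ according to a nonnegative $n\times n$ matrix $A_i$, which also governs the change of phase. The probabilities of first passage to the next lower level form the minimal nonnegative solution $G$ of
\begin{equation}\label{main}
X=F(X),\qquad F(X)=\sum_{i\ge-1}A_iX^{i+1}.
\end{equation}
Computing $G$ is the central step in finding the stationary distribution \cite{BLM,Neuts}. In numerical work one has $A_i=0$ for $i>q$, where $q$ may be much larger than $n$.

A step of a classical fixed point iteration costs about $qn^3$ operations, and the number of steps from $X_0=0$ is unbounded as the drift tends to zero. Gemignani and Meini \cite{GM} reduce the number of steps by following each expensive evaluation of $F$ with a cheap relaxed correction. The inner--outer iterations of \cite{BLMfam} have a similar aim. Cyclic reduction and related doubling methods \cite{BM,HMRS} need only logarithmically many steps, but still use order $q$ matrix products in each. A step of Newton's method costs $O(qn^4)$ operations in the implementation of \cite{PTV}.

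In all these bounds the degree multiplies the cost of a matrix product. Yet the input consists of only $(q+2)n^2$ numbers, and for $q=1$ cyclic reduction needs $n^3$ operations up to logarithmic factors. We show that these two costs can be added.

Let $e$ be the vector of ones and $\|\cdot\|$ the infinity norm. For a scalar $z$ write $F(z)=F(zI)$. For $0\le s\le1$ let $G_s$ be the minimal nonnegative solution of $X=sF(X)$. The symbol $\Ot$ hides a fixed power of $\log(n/\varepsilon)$.

\begin{theorem}\label{thm}
Let $A_i\ge0$, $\sum_iA_ie\le e$ and $0<\varepsilon\le1/2$. There is a randomized algorithm, working in exact arithmetic, which with probability at least $1-\varepsilon$ returns a matrix $X$ and a number $s\in[1-\varepsilon,1)$ such that
\[
\|X-G_s\|\le\varepsilon,\qquad \|X-F(X)\|\le\varepsilon .
\]
It evaluates $F(z)$ or its derivative at $\Ot(n)$ scalar points, and performs $\Ot(n^3)$ further operations. If $A_i=0$ for $i>q$, the total cost, evaluations included, is $\Ot(qn^2+n^3)$.
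\end{theorem}

\begin{corollary}\label{cor}
Let $\tau$ be the first passage time to the next lower level. Suppose that $N\ge1$ is given with $\Pr(N<\tau<\infty)\le\varepsilon$ for every initial phase. Then the algorithm, run with tolerance $\varepsilon/N$, gives $\|X-G\|\le3\varepsilon$ with probability at least $1-\varepsilon$. The cost bounds hold with $\log(nN/\varepsilon)$ in place of $\log(n/\varepsilon)$.
\end{corollary}

Up to logarithmic factors, the gain over $qn^3$ is $\min(q,n)$, and the bound is optimal for $q\ge n$ (Remark~\ref{opt}). Only the classical matrix product is used. If the doubling methods use a fast product of exponent $\beta>2$, our bound is better by a power of $n$ when $q\ge n^{3-\beta+c}$ for a fixed $c>0$, and it is not better when $q\le n^{3-\beta}$. The result is a complexity bound. The logarithmic factors are large, and we give neither a rounding error analysis nor experiments.

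We keep the two-stage pattern of \cite{GM}, an evaluation followed by a correction. The correction splits into one linear system for each eigenvalue of the current approximation. This decoupling serves in \cite{GM} to estimate convergence rates, and in \cite{PTV} to compute Newton steps; working at the eigenvalues is also the idea of the transform methods \cite{GHT}. The difficulty is that each of the $n$ systems must be solved in $\Ot(n^2)$ operations, although it is dense, complex, ill conditioned and too expensive to form. Our key step is a splitting that moves the eigenvalue to the unit circle. There the Wiener--Hopf factorization turns the system into a diagonally dominant one with known entries.

Section~\ref{S2} collects assumptions and tools, and Section~\ref{S3} reduces matrix arguments to scalar ones. The fixed point iteration is introduced in Section~\ref{S4}, and the relaxed splittings in Section~\ref{S5}. Section~\ref{S6} contains the cost analysis and the proofs of the two statements above. Section~\ref{S7} lists some open questions.

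\section{Preliminaries and assumptions}\label{S2}

Our only assumption on the data is the following.
\begin{enumerate}
\item[A1.] The matrices $A_i$, $i\ge-1$, are nonnegative, and $A=\sum_iA_i$ satisfies $Ae\le e$.
\end{enumerate}
The symbols $\le$ and $|\cdot|$ act entrywise, $\preceq$ is the order of Hermitian matrices, and $\He L=(L+L^*)/2$. An arithmetic operation, a square root, a comparison and a Gaussian random sample each count as one operation. A \emph{batch} consists of the values $F(z)$ at $O(n)$ points of the closed unit disk, together with the derivative $\dot F(z)$ at those points that lie in the open disk.

Set $\kappa=n/\varepsilon$. The working tolerance is $\xi=\kappa^{-a}$, where $a$ is a sufficiently large absolute constant. The exponents in bounds written as $\pk$ are absolute and do not depend on $a$. Constants in operation counts may depend on $a$.

The $(i,j)$ entry of $G_s$ is the expectation of $s^\tau$, from phase $i$, on the event that the first passage occurs and ends in phase $j$ \cite{Neuts}. So $G_s$ is a power series in $s$ with nonnegative coefficients, $G_0=0$, $G_1=G$ and $\|G_s\|\le s$. Define
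\[
F'(X)E=\sum_{i\ge0}A_i\sum_{j=0}^iX^jEX^{i-j},\qquad
C(X,z)=\sum_{i\ge0}A_i\sum_{j=0}^iz^{i-j}X^j .
\]
The operator $F'(X)$ is the Fr\'echet derivative of $F$, and
\begin{equation}\label{dd}
C(X,z)(zI-X)=F(z)-F(X),\qquad \|X\|<1,\ |z|\le1 .
\end{equation}
By [A1], $\|\sum_iA_iY_i\|\le\sup_i\|Y_i\|$ for any matrices $Y_i$. Hence on the complex ball $\|X\|\le1-\varepsilon/8$ the maps $F$, $F'$ and $C(\cdot,z)$, $|z|\le1$, are bounded and Lipschitz with constants $O(\varepsilon^{-2})$, whatever the degree. For $s<1$ we put
\[
J_s=sF'(G_s),\qquad C_s(z)=sC(G_s,z)=\sum_{m\ge0}C_{s,m}z^m,\qquad C_{s,m}\ge0 .
\]

\begin{proposition}\label{basic}
For $0\le s<1$ and $|z|\le1$,
\begin{equation}\label{wh}
(I-C_s(z))(zI-G_s)=zI-sF(z).
\end{equation}
Both $C_s(1)$ and $J_s$ have spectral radius less than $1$. The inverses of $I-C_s(1)$ and $I-J_s$ are nonnegative and have norm at most $1/(1-s)$.
\end{proposition}
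\begin{proof}
The classical factorization \eqref{wh} follows from \eqref{dd}. The vector $x=e-G_se$ satisfies $0<x\le e$, and $(I-C_s(1))x\ge(1-s)e$ by \eqref{wh}. This gives the claims on $C_s(1)$. Since $J_sE=\sum_mC_{s,m}EG_s^m$, we have $|J_sE|e\le C_s(1)|E|e$. The claims on $J_s$ follow by summing the Neumann series.
\end{proof}

We use two published randomized algorithms.
\begin{enumerate}
\item[T1.] \emph{Diagonalization} \cite{BGKS}. Given a complex matrix $X$ with $\|X\|_2\le1$ and $0<\delta<1$, in $O(n^3\log^2(n/\delta))$ operations one finds, with probability $1-O(1/n)$, a matrix $V$ and a diagonal matrix $\Lambda$ with
\[
\|X-V\Lambda V^{-1}\|_2\le\delta,\qquad \|V\|_2\|V^{-1}\|_2\le32n^{2.5}/\delta .
\]
\item[T2.] \emph{Expander decomposition} \cite{SW}. Given an undirected graph with $m$ edges and $0<\phi<1$, in $O(m\phi^{-1}\log^4m)$ operations one finds, with high probability, a partition of the vertices such that every part induces a subgraph of conductance at least $\phi$, and $O(\phi m\log^3m)$ edges join different parts.
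\end{enumerate}
By taking a direct sum of copies of the equation, we may assume that $n$ exceeds any fixed constant. The output of [T1] can be checked in the infinity norm in $O(n^3)$ operations. So scaling and repetition give, for $\|X\|\le1$,
\begin{equation}\label{diag}
\|X-V\Lambda V^{-1}\|\le\xi^2,\qquad \|V\|\,\|V^{-1}\|\le\pk\xi^{-2}
\end{equation}
in $\Ot(n^3)$ operations, with failure probability at most $\xi$.

\section{From matrix arguments to scalar arguments}\label{S3}

If $A_i=0$ for $i>q$, then
\begin{equation}\label{batch}
\text{a batch costs }O\big((qn^2+n^3)\log^2n\big)\text{ operations.}
\end{equation}
Indeed, cut each of the $n^2$ entries of $F(z)$ into $O(1+q/n)$ polynomials of degree less than $n$. Evaluate each of them at $O(n)$ points in $O(n\log^2n)$ operations \cite[Chapter~10]{GG}, and combine the values by Horner's rule in $z^n$. The same applies to $\dot F$.

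\begin{proposition}\label{scalar}
Let $X=V\Lambda V^{-1}$ be given in factored form, with $\|X\|<1$, $\Lambda=\diag(\lambda_j)$ and $V=[v_1,\dots,v_n]$.
\begin{enumerate}
\item[(a)] $F(X)$ can be computed with one batch and $O(n^3)$ operations.
\item[(b)] Let $|z|\le1$. Given $F(X)$, $F(z)$ and, if $|z|<1$, $\dot F(z)$, a product $C(X,z)x$ costs $O(n^2)$ operations.
\item[(c)] The equation $H-sF'(X)H=R$ is equivalent to
\begin{equation}\label{cols}
\big(I-sC(X,\lambda_j)\big)Hv_j=Rv_j,\qquad j=1,\dots,n .
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
We have $F(X)v_j=F(\lambda_j)v_j$ and $(F'(X)H)v_j=C(X,\lambda_j)Hv_j$, which give (a) and (c). For (b), use the eigenvector basis to write $x=(zI-X)x'+x''$ with $Xx''=zx''$. By \eqref{dd},
$C(X,z)x=(F(z)-F(X))x'+\dot F(z)x''$, where the last term is absent if $|z|=1$.
\end{proof}

Forming and factoring the $n$ matrices in \eqref{cols} in this way would take order $n^4$ operations. Section~\ref{S5} avoids both tasks.

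\section{A fixed point iteration with a universal rate}\label{S4}

Suppose that $G_s$ is known, and let $t=(1+s)/2$. We compute $G_t$ by the scheme
\begin{equation}\label{iter}
\left\{\begin{array}{l}
Y_k=tF(X_k),\\
X_{k+1}=X_k+(I-J_s)^{-1}(Y_k-X_k),
\end{array}\right.\qquad k\ge0,
\end{equation}
started at $X_0=G_s$, and we write $X_{k+1}=\Phi(X_k)$. Frozen derivatives were applied to \eqref{main} in \cite{Guo}, and the repeated halving of a shift is used for linear M-matrix systems in \cite{AJSS}. Here it is essential that the derivative be frozen at a solution, because \eqref{wh} holds there.

\begin{proposition}\label{outer}
Let $t\le1-\varepsilon/4$.
\begin{enumerate}
\item[(a)] $\Phi$ maps $\mathcal I=\{X:G_s\le X\le G_t\}$ into itself, fixes $G_t$, and contracts $\mathcal I$ by the factor $2/3$ in a weighted maximum norm.
\item[(b)] There is an absolute constant $c$ with the following property. Let $0\le\zeta\le\kappa^{-c}$, and let $X_k$ be real matrices with $\|X_0-G_s\|\le\kappa^{-c}$. Suppose that
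\[
\|X_{k+1}-\Phi(X_k)\|\le\kappa^{-c}\|X_k-G_t\|+\zeta
\]
whenever $\|X_k\|\le1-\varepsilon/6$. Then, for all $k$, $\|X_k\|\le1-\varepsilon/6$ and
\[
\|X_k-G_t\|\le\kappa^c\big((4/5)^k+\zeta\big).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
We have $\Phi'(X)=(I-J_s)^{-1}(tF'(X)-J_s)$, so that
\[
0\le\Phi'(X)\le T:=(I-J_s)^{-1}(J_t-J_s),\qquad X\in\mathcal I .
\]
Thus $\Phi$ is monotone on $\mathcal I$. Since $\Phi(G_s)\ge G_s$ and $\Phi(G_t)=G_t$, it maps $\mathcal I$ into itself.

Let $t'=(1+t)/2$ and $Z=(I-J_{t'})^{-1}(ee^T)$. Then $Z\ge ee^T$ and $\|Z\|\le8\kappa$. The norm $\|E\|_Z=\max_{ij}|E_{ij}|/Z_{ij}$ therefore satisfies $\|E\|_Z\le\|E\|\le8\kappa\|E\|_Z$. The entries of $J_s$ are power series in $s$ with nonnegative coefficients, hence convex functions of $s$. As $t-s=\frac23(t'-s)$,
\[
(J_t-J_s)Z\le\tfrac23(J_{t'}-J_s)Z\le\tfrac23(I-J_s)Z .
\]
Hence $TZ\le\frac23Z$, which proves (a).

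The map $\Phi'$ has Lipschitz constant $\pk$ on the ball $\|X\|\le1-\varepsilon/6$. So there is $r>0$, with $1/r\le\pk$, such that the convex set $\mathcal I_r$ of real matrices within $Z$-distance $r$ of $\mathcal I$ lies in this ball, and $\|\Phi'\|_Z\le3/4$ on $\mathcal I_r$. It follows that $\Phi(\mathcal I_r)\subset\mathcal I_{3r/4}$. Choose $c$ with $3\kappa^{-c}\le r/4$ and $8\kappa^{1-c}\le1/20$. By induction $X_k\in\mathcal I_r$ and
\[
\|X_{k+1}-G_t\|_Z\le\tfrac45\|X_k-G_t\|_Z+\zeta .
\]
Thus $\|X_k-G_t\|\le8\kappa\big(2(4/5)^k+5\zeta\big)$, which gives (b).
\end{proof}

\section{Relaxed splittings}\label{S5}

\subsection{A convergence criterion}

The next result lets us remove an inconvenient term from a matrix, provided that we add a multiple $\omega$ of a Hermitian term which controls it. The idea is close to the partial symmetrization of Kyng, Meierhans and Probst Gutenberg \cite{KMP}.

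\begin{proposition}\label{relax}
Let $L$ and $B$ be square complex matrices, and let $Q$ be a rectangular matrix of matching size. Suppose that $\|Q\|_2\le1$, $\|B\|_2\le3$ and
\[
\He L\succeq\gamma I+\mu Q^*Q,\qquad 0<\gamma,\mu\le1 .
\]
Set $\omega=3+18/\mu$ and $M=L+Q^*(\omega I-B)Q$. Then $M$ is nonsingular and
\[
\|(I-M^{-1}L)^k\|_2\le\Big(\frac{24}{\gamma\mu}\Big)^{1/2}\Big(1-\frac{\mu^2}{40}\Big)^{k-1},\qquad k\ge1 .
\]
\end{proposition}
\begin{proof}
The matrix $W=\omega I-\He B$ satisfies $(18/\mu)I\preceq W\preceq(24/\mu)I$. Hence
$\He M\succeq\gamma I+(1+\mu^2/24)Q^*WQ$, and $M$ is nonsingular. Moreover $\omega I-B=W^{1/2}(I-U)W^{1/2}$, where $U$ is skew-Hermitian and $\|U\|_2\le\mu/6$. So $\|I-U\|_2\le1+\mu^2/72$.

Put $[x]=\|W^{1/2}Qx\|_2$ and $y=(I-M^{-1}L)x$. Taking real parts in $y^*My=y^*Q^*(\omega I-B)Qx$ gives
\[
\gamma\|y\|_2^2+(1+\mu^2/24)[y]^2\le(1+\mu^2/72)[y][x].
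\]
Therefore $[y]\le(1-\mu^2/40)[x]$ and $\gamma\|y\|_2^2\le[x]^2$. Apply the first inequality $k-1$ times and the second once, and use $[x]^2\le(24/\mu)\|x\|_2^2$.
\end{proof}

To obtain the hypothesis on $\He L$ we use a standard diagonal scaling of M-matrices (see \cite{AJSS}). Let $P\ge0$ have spectral radius less than $1$, with $\|(I-P)^{-1}\|\le1/\delta$. Set
\[
u=(I-P)^{-1}e,\qquad y=(I-P^T)^{-1}e,\qquad S=\diag\big(\sqrt{y_i/u_i}\big).
\]
Then $1\le u_i\le1/\delta$ and $1\le y_i\le n/\delta$. For a matrix $K$ write $\widehat K=SKS^{-1}$, and define the linear map
\begin{equation}\label{deg}
D(E)=\frac12\diag\Big(\frac{(Eu)_i}{u_i}+\frac{(E^Ty)_i}{y_i}\Big).
\end{equation}

\begin{proposition}\label{scale}
We have $D(P)\preceq(1-\delta/n)I$. If $|K|\le E$, then $|x^*\widehat Kx|\le x^*D(E)x$ for all $x$, and $\widehat K=D(E)^{1/2}BD(E)^{1/2}$ for some $B$ with $\|B\|_2\le2$.
\end{proposition}
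\begin{proof}
The first claim follows from $Pu=u-e$ and $P^Ty=y-e$. With $x_i=\sqrt{u_iy_i}\,x_i'$,
\[
|x^*\widehat Kx|\le\sum_{i,j}y_iE_{ij}u_j\,\frac{|x_i'|^2+|x_j'|^2}{2}=x^*D(E)x .
\]
If $D(E)_{ii}=0$, then row and column $i$ of $K$ vanish. So $B$ can be chosen with numerical radius at most $1$, and hence with norm at most $2$.
\end{proof}

\subsection{Complex diagonally dominant systems}

Nearly linear time solvers are known for real diagonally dominant matrices \cite{CKKPPRS} and for Hermitian ones \cite{KLPSS}. Our matrices are neither real nor Hermitian. As in \cite{ST,CKPPRSV}, we cut the matrix into expanders. The next result shows that the complex phases leave at most one slow direction in each of them.

\begin{proposition}\label{second}
Let $\mathcal A\ge0$ be symmetric, with largest eigenvalue $1$ and second largest eigenvalue at most $1-\nu$, where $\nu>0$. If $U$ is Hermitian and $|U|\le\mathcal A$, then the second largest eigenvalue of $U$ is at most $1-\nu/9$.
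\end{proposition}
\begin{proof}
Let $p\ge0$ be a unit Perron vector of $\mathcal A$. For every unit vector $x$,
\[
x^*Ux\le|x|^T\mathcal A|x|\le1-\nu\big(1-(p^T|x|)^2\big).
\]
Take any complex subspace of dimension two. Let $r_i^2$, with $r_i\ge0$, be the diagonal entries of its orthogonal projector, so that $\sum_ir_i^2=2$. If $x$ is uniform on the unit sphere of the subspace, then $|x_i|^2$ is uniform on $[0,r_i^2]$. So the mean of $p^T|x|$ is $\frac23\sum_ip_ir_i\le\frac23\sqrt2$. Some unit vector of the subspace therefore has $(p^T|x|)^2\le8/9$. The Courant--Fischer theorem completes the proof.
\end{proof}

\begin{proposition}\label{dominant}
Let $P\ge0$ and $\|P\|\le1-\varepsilon/8$. After a preprocessing of $P$ in $\Ot(n^3)$ operations, the following task takes $\Ot(n^2)$ operations: given a complex matrix $K$ with $|K|\le P$ and a vector $b$, find $x$ with
\[
\|x-(I-K)^{-1}b\|\le\xi\|b\| .
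\]
The preprocessing and each call fail with probability at most $\xi$.
\end{proposition}
\begin{proof}
\emph{Preprocessing.} Let $\delta=\varepsilon/16$ and $\gamma=\delta/n$. Add $\gamma$ to every entry of $P$, so that now $\|P\|\le1-\delta$, and compute $u$, $y$ and $S$. Give the edge $\{i,j\}$ of the complete graph the weight
\[
w_{ij}=(y_iP_{ij}u_j+y_jP_{ji}u_i)/2 .
\]
The weights lie in $[\gamma,n/\delta^2]$. So they fall into $O(\log\kappa)$ classes, within each of which they differ by a factor of at most $2$.

To each class apply [T2] with $1/\phi=O(\log^3n)$, chosen so that at most half of the edges are cut, and repeat on the cut edges. This partitions all edges into subgraphs $\alpha$, with vertex sets $V_\alpha$ and no isolated vertices, such that $\sum_\alpha|V_\alpha|=\Ot(n)$. Let $w_\alpha(i)$ be the weighted degree in $\alpha$. Let $\mathcal A_\alpha$ be the matrix with entries $w_{ij}/\sqrt{w_\alpha(i)w_\alpha(j)}$ on the edges of $\alpha$, and zero elsewhere. Its largest eigenvalue is $1$. By Cheeger's inequality the second is at most $1-\nu$, with $\nu=\phi^2/8$. This bound can be checked by symmetric elimination in $O(|V_\alpha|^3)$ operations, so unsuccessful calls of [T2] can be detected and repeated. Put $\mu=\nu/18$.

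\emph{The splitting.} Let $P_\alpha$ and $K_\alpha$ retain the entries of $P$ and $K$ on the edges of $\alpha$, in both directions. Let $Q_\alpha$ consist of the rows of $D(P_\alpha)^{1/2}$ indexed by $V_\alpha$. Then $\widehat K_\alpha=Q_\alpha^*U_\alpha Q_\alpha$, where $U_\alpha$ has entries $y_iK_{ij}u_j/\sqrt{w_\alpha(i)w_\alpha(j)}$ on the edges of $\alpha$. We have $\|U_\alpha\|_2\le2$ and $|\He U_\alpha|\le\mathcal A_\alpha$. With $B_\alpha=I-U_\alpha$,
\[
L:=I-\widehat K=D_0+\sum_\alpha Q_\alpha^*B_\alpha Q_\alpha ,
\]
where $D_0$ is diagonal. Proposition~\ref{scale} gives $\He D_0\succeq I-D(P)\succeq\gamma I$ and $\sum_\alpha Q_\alpha^*Q_\alpha\preceq I$.

The eigenvalues of $\He B_\alpha$ lie in $[0,2]$, and the second smallest is at least $2\mu$ by Proposition~\ref{second}. Run $O(\mu^{-1}\log\kappa)$ steps of the power method on $2I-\He B_\alpha$ from a Gaussian vector. Call the normalized result $f_\alpha$, and set $\Pi_\alpha=I-f_\alpha f_\alpha^*$. With probability at least $1-\xi/n^2$,
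\begin{equation}\label{local}
\He B_\alpha\succeq\mu\Pi_\alpha-(\gamma/2)I .
\end{equation}
This is immediate if the smallest eigenvalue is at least $\mu$. Otherwise that eigenvalue is separated from the rest by at least $\mu$. Then, with the stated probability, $\Pi_\alpha$ is within $\gamma/2$ in the spectral norm of the projector on the other eigenvectors, which again gives \eqref{local}.

Let $Q$ be the block column of the matrices $\Pi_\alpha Q_\alpha$, and let $B=\bigoplus_\alpha B_\alpha$. By \eqref{local}, $\He L\succeq(\gamma/2)I+\mu Q^*Q$. So Proposition~\ref{relax} applies, with
\[
M=D_0+\sum_\alpha Q_\alpha^*\big(B_\alpha-\Pi_\alpha B_\alpha\Pi_\alpha+\omega\Pi_\alpha\big)Q_\alpha .
\]
The matrices $S$, $S^{-1}$ and $L^{-1}$ have norm $\pk$. Therefore $O(\mu^{-2}\log\kappa)=\Ot(1)$ steps of the iteration
\[
x_{k+1}=x_k+M^{-1}(Sb-Lx_k),\qquad x_0=0,
\]
make $x=S^{-1}x_k$ accurate enough.

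\emph{Cost.} The subgraphs partition the edges, so all the vectors $f_\alpha$, $B_\alpha f_\alpha$ and $B_\alpha^*f_\alpha$ are found in $\Ot(n^2)$ operations. They determine
\[
B_\alpha-\Pi_\alpha B_\alpha\Pi_\alpha=f_\alpha f_\alpha^*B_\alpha+B_\alpha f_\alpha f_\alpha^*-(f_\alpha^*B_\alpha f_\alpha)f_\alpha f_\alpha^* .
\]
Hence a product with $M$ or $M^*$ costs $O(n+\sum_\alpha|V_\alpha|)=\Ot(n)$ operations. Conjugate gradients on the normal equations solve a system with $M$ exactly in at most $n$ steps, that is, in $\Ot(n^2)$ operations.
\end{proof}

\subsection{Moving an eigenvalue to the unit circle}

Proposition~\ref{dominant} needs the entries of the matrix, and those of $C_s(\lambda)$ are not available. The entries of $\lambda I-sF(\lambda)$ are available, but this matrix is singular at the eigenvalues of $G_s$. On the unit circle, however, it is diagonally dominant. We show that a diagonal relaxation term compensates for moving $\lambda$ to the circle, and that this term preserves the dominance.

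Let $s\le1-\varepsilon/4$, and let $D$ be the map \eqref{deg} for $P=C_s(1)$ and $\delta=\varepsilon/4$. For $i\ge0$ define
\begin{equation}\label{Delta}
r_i=1-2^{-i},\qquad \Delta_i=39\,D\big(C_s(1)-C_s(r_i)\big).
\end{equation}
The matrix $\Delta_i$ is diagonal, with entries in $[0,39]$.

\begin{proposition}\label{radial}
Let $\lambda=r\sigma$, where $|\sigma|=1$ and $r_i\le r<r_{i+1}$. Set
\[
L=I-C_s(\lambda),\qquad M=I-C_s(\sigma)+\Delta_i .
\]
Then $M$ is nonsingular and $\|(I-M^{-1}L)^k\|\le\pk(159/160)^k$. Moreover,
\begin{equation}\label{Minv}
\begin{aligned}
M^{-1}&=(I-\sigma^{-1}G_s)(I-K)^{-1}(I+\Delta_i)^{-1},\\
K&=\sigma^{-1}(I+\Delta_i)^{-1}\big(sF(\sigma)+\Delta_iG_s\big),
\end{aligned}
\end{equation}
and $\|K\|\le s$.
\end{proposition}
\begin{proof}
Let $E=C_s(1)-C_s(r_i)\ge0$. The function $x\mapsto1-(1-x)^m$ is nondecreasing and concave on $[0,1]$, and vanishes at $0$. Hence
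\[
\tfrac12(1-r_i^m)\le1-r^m\le1-r_i^m .
\]
Since the coefficients $C_{s,m}$ are nonnegative,
\[
|C_s(\lambda)|\le C_s(1)-E/2,\qquad |C_s(\sigma)-C_s(\lambda)|\le E .
\]
Put $Q=D(E)^{1/2}$, so that $\|Q\|_2\le1$. By Proposition~\ref{scale}, these two inequalities give
\[
\He\widehat L\succeq(\delta/n)I+\tfrac12Q^2,\qquad
\widehat M=\widehat L+Q(39I-B)Q,\quad\|B\|_2\le2 .
\]
Proposition~\ref{relax} with $\mu=1/2$ proves the first claims, because $S$ has condition number $\pk$. Finally, \eqref{wh} yields
\[
M(I-\sigma^{-1}G_s)=I-\sigma^{-1}sF(\sigma)+\Delta_i(I-\sigma^{-1}G_s)=(I+\Delta_i)(I-K).
\]
Each row of $\sigma K$ is a convex combination of a row of $sF(\sigma)$ and a row of $G_s$. So $\|K\|\le s$, and \eqref{Minv} follows.
\end{proof}

\section{Cost analysis}\label{S6}

We first carry out the correction step of \eqref{iter} from an approximation of $G_s$.

\begin{proposition}\label{corr}
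Let $s\le1-\varepsilon/4$, and let a matrix within distance $\xi$ of $G_s$ be given. For any matrix $R$, one can compute $H$ with
\[
\|H-(I-J_s)^{-1}R\|\le\pk\xi\|R\|
\]
using $\Ot(1)$ batches and $\Ot(n^3)$ operations. The failure probability is at most $\Ot(n)\,\xi$.
\end{proposition}
\begin{proof}
By \eqref{diag} we obtain $X=V\Lambda V^{-1}$ with $\|X-G_s\|\le2\xi$, and hence $\|X\|\le1-\varepsilon/8$. Write $\lambda_j=|\lambda_j|\sigma_j$ with $|\sigma_j|=1$. Since $|\lambda_j|\le1-\varepsilon/8$, only $O(\log\kappa)$ indices $i$ occur in Proposition~\ref{radial}. We need $\Ot(1)$ batches for the points $\lambda_j$, $\sigma_j$, $r_i$ and $1$.

Use Proposition~\ref{scalar} to form $sC(X,1)$ and the matrices $sC(X,r_i)$ column by column. Substitute them for $C_s(1)$ and $C_s(r_i)$ in \eqref{Delta}, including the definition of $u$ and $y$, and take absolute values. By the Lipschitz bounds of Section~\ref{S2} and Proposition~\ref{basic}, this gives diagonal matrices $\widetilde\Delta_i\ge0$ within $\pk\xi$ of $\Delta_i$. The matrices
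\[
P_i=(I+\widetilde\Delta_i)^{-1}\big(sA+\widetilde\Delta_i|X|\big)
\]
have norm at most $1-\varepsilon/8$, and we preprocess each of them as in Proposition~\ref{dominant}. The cost so far is $\Ot(n^3)$.

Now fix $j$, and let $i$, $L$ and $M$ be as in Proposition~\ref{radial} for $\lambda=\lambda_j$. In \eqref{Minv} replace $G_s$ by $X$ and $\Delta_i$ by $\widetilde\Delta_i$. The resulting matrix $\widetilde K$ is formed in $O(n^2)$ operations and satisfies $|\widetilde K|\le P_i$. So Proposition~\ref{dominant} provides a procedure $\mathcal M$, of cost $\Ot(n^2)$, with
\[
\|\mathcal M(b)-M^{-1}b\|\le\pk\xi\|b\| .
\]
The matrix $\widetilde L=I-sC(X,\lambda_j)$ is within $\pk\xi$ of $L$. As $|C_s(\lambda_j)|\le C_s(1)$, we have $\|L^{-1}\|\le4/\varepsilon$, and so $\|\widetilde L^{-1}\|\le8/\varepsilon$. Iterate
\[
h_{k+1}=h_k+\mathcal M(Rv_j-\widetilde Lh_k),\qquad h_0=0 .
\]
Each step costs $\Ot(n^2)$ operations, by Proposition~\ref{scalar}(b). The errors $d_k=\widetilde L^{-1}Rv_j-h_k$ satisfy
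\[
\|d_{k+1}-(I-M^{-1}L)d_k\|\le\pk\xi\|d_k\| .
\]
The norm $\sup_{m\ge0}(160/159)^m\|(I-M^{-1}L)^md\|$ is equivalent to $\|d\|$ up to a factor $\pk$. In this norm the errors contract by $159/160+\pk\xi\le319/320$. After $O(\log\kappa)$ steps, $\|d_k\|\le\xi^3\|Rv_j\|$.

Do this for every $j$, take the results as the columns of a matrix, and multiply it by $V^{-1}$ on the right. By \eqref{cols} and \eqref{diag}, the product $H$ is within $\pk\xi\|R\|$ of $(I-sF'(X))^{-1}R$. Finally, $\|sF'(X)-J_s\|\le\pk\xi$ and $\|(I-J_s)^{-1}\|\le4/\varepsilon$, which gives the asserted bound. There are $\Ot(n)$ randomized calls, each failing with probability at most $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $s_\ell=1-2^{-\ell}$ for $0\le\ell\le\ell_*=\lceil\log_2(2/\varepsilon)\rceil$. Then $\varepsilon/4<1-s_{\ell_*}\le\varepsilon/2$. Starting from $G_0=0$, we compute each $G_{s_\ell}$ with error at most $\xi$.

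To pass from $s=s_\ell$ to $t=s_{\ell+1}$, run \eqref{iter} from the available approximation of $G_s$. When $\|X_k\|\le1-\varepsilon/6$, we obtain $F(X_k)$ with error $\pk\xi^2$ from \eqref{diag} and Proposition~\ref{scalar}(a). We then compute the correction by Proposition~\ref{corr}, always with the same approximation of $G_s$, and keep its real part. Since $\|tF(X_k)-X_k\|\le\pk\|X_k-G_t\|$,
\[
\|X_{k+1}-\Phi(X_k)\|\le\pk\big(\xi\|X_k-G_t\|+\xi^2\big).
\]
For $a$ large enough, Proposition~\ref{outer}(b) applies with $\zeta=\pk\xi^2$, and $\|X_k-G_t\|\le\xi$ after $O(\log\kappa)$ steps.

There are $O(\log^2\kappa)$ steps in all, each using $\Ot(1)$ batches and $\Ot(n^3)$ operations. Together with \eqref{batch}, this gives the cost bounds. The total failure probability is $\Ot(n)\,\xi$, where the hidden constant grows only polynomially with $a$. So it is at most $\varepsilon$ for $a$ large. For the last matrix $X$ and $s=s_{\ell_*}$,
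\[
\|X-G_s\|\le\xi\le\varepsilon,\qquad
\|X-F(X)\|\le(1-s)\|F(G_s)\|+\pk\xi\le\varepsilon . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The matrix $G-G_s$ is nonnegative, and its row sums are
\[
\mathbb E[1-s^\tau;\ \tau<\infty]\le N(1-s)+\varepsilon .
\]
With tolerance $\varepsilon/N$ we have $N(1-s)\le\varepsilon$ and $\|X-G_s\|\le\varepsilon$.
\end{proof}

\begin{remark}
Let $A$ be irreducible and stochastic, with stationary vector $v$. Let $w=\sum_iiA_ie$ be finite, and let the drift $\eta=v^Tw$ be negative. Take $h$ with $(I-A)h=w-\eta e$. The level at time $k$, plus the value of $h$ at the current phase, minus $\eta k$, is a martingale. Optional stopping gives
\[
\mathbb E\tau\le\frac{1+\max_ih_i-\min_ih_i}{|\eta|}.
\]
By Markov's inequality, this bound divided by $\varepsilon$ is an admissible $N$. So the drift enters the cost of a forward approximation only through a power of $\log(1/|\eta|)$.
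\end{remark}

\begin{remark}\label{opt}
When the blocks are given as arrays, the term $qn^2$ cannot be avoided. Let half of the phases move down by one level without changing phase. Give each remaining phase a single transition, of unknown jump size, to an unknown phase $l$ of the first half. Then $\tau\le q+2$, and the corresponding row of $G$ is the $l$-th unit vector. To reach an error below $1/2$, an algorithm must inspect in the worst case order $qn$ entries for each of these rows. Hence Corollary~\ref{cor} is optimal up to logarithmic factors when $q\ge n$.
\end{remark}

\section{Conclusion and future work}\label{S7}

In exact arithmetic, with randomization and up to logarithmic factors, the M/G/1-type equation costs as much as reading its coefficients and performing one classical matrix product. Two questions remain. The first is to obtain the same bound in finite precision, since we rely on fast multipoint evaluation and on the finite termination of conjugate gradients. The second is whether the term $n^3$ can be lowered by fast matrix multiplication when $q<n$.

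\end{document}
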